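# A short proof of the quadratic programming formula for the second order directional derivative of an optimal solution function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khatana and Panda describe the second order directional derivative of the solution of a parametric program with non-unique multipliers by a quadratic program. We give a short proof under their assumptions: convexity, $C^3$ data, the Mangasarian–Fromovitz and constant rank constraint qualifications, and the strong second order sufficient condition for every multiplier. The proof applies one elementary lemma at orders zero, one and two. Two examples show that the printed statement needs correcting: a factor $1/2$ is missing from the objective, and the multiplier of the first order problem cannot be chosen arbitrarily. We restore the factor, prove that a valid choice always exists, and identify the valid choices as the solutions of a linear program. The original restriction to vertex multipliers is removed.

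**Keywords:** parametric programming, sensitivity analysis, second order directional derivative, constant rank constraint qualification

**AMS subject classifications.** 90C31, 90C20, 90C30

## 1. Introduction

We study the solution $y(x)$ of the program

$$(P_x):\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\quad h(x,y)=0,$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $f,g,h$ take values in $\mathbb R,\mathbb R^p,\mathbb R^q$. Given a point $\bar x$ and a direction $d_x$, the first and second order directional derivatives $y'=y'(\bar x;d_x)$ and $y''=y''(\bar x;d_x)$ are the coefficients in

$$y(\bar x+td_x)=y(\bar x)+ty'+t^2y''+o(t^2),\qquad t\downarrow0. \tag{1}$$

The problem is to compute $y''$ when the Lagrange multipliers are not unique.

The classical smooth case is treated by Fiacco [4]. Kojima [8] proved continuity of $y(\cdot)$ under the Mangasarian–Fromovitz constraint qualification and the strong second order sufficient condition. First order directional derivatives were studied by Shapiro [14], Kyparisis [9] and Dempe [3]. Adding the constant rank condition of Janin [5], Ralph and Dempe [13] showed that $y(\cdot)$ is piecewise smooth and that $y'$ solves a quadratic program whose multiplier is selected by a linear program. The existence of $y''$ in this setting is due to Liu [10]. For strongly regular complementarity problems, Luo, Pang and Ralph [11, Chapter 5] describe the second derivative by a mixed linear complementarity problem.

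Khatana and Panda [6, Theorem 5.1] select the multiplier by a second linear program and give a quadratic program for $y''$. Their related paper [7] concerns parabolic derivatives in bilevel programming. The argument in [6] is the only earlier one for this formula that we know. Besides the theorems of Kojima, Ralph–Dempe and Liu, it uses Shapiro's second order formula for the value function, a minimax theorem, second order expansions of multiplier sequences, and an auxiliary perturbed program.

Our proof quotes only Kojima's continuity theorem from sensitivity analysis; even (1) is proved below. The idea is to subtract a trial multiplier from a true one and divide by $1$, $t$ or $t^2$. The quotient may diverge, but its signs are known, and the combination of constraint gradients that it defines converges. By constant rank, the limit is a combination with the same sign restrictions. At order two this is the optimality condition of the quadratic program.

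Theorem 5.1 of [6] is false as printed, and we prove it with two necessary corrections. First, its quadratic term needs a factor $1/2$, as the optimality system (26a) of [6] already indicates. Second, its program depends on a multiplier $(d_u,d_v)$ of the first order problem, and some choices allowed in [6] make the program infeasible. Under the assumptions of [6], we prove the formula for every choice that gives a feasible program, and show that such a choice always exists within the class considered there.

Section 2 contains the assumptions and a lemma from linear algebra. Section 3 proves (1), and Section 4 treats the multipliers. The main theorem and the two examples are in Section 5.

## 2. Preliminaries

Fix $\bar x$, $d_x$ and a solution $\bar y$ of $P_{\bar x}$. Gradients are column vectors.

**Notations**

- $z=(x,y)$, $\bar z=(\bar x,\bar y)$ and $c=(g,h)$. The equality constraints have indices $E=\{p+1,\dots,p+q\}$, and $I_0=\{i:c_i(\bar z)=0\}\supseteq E$.
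- $L(z,\lambda)=f(z)+\lambda^Tc(z)$ is the Lagrange function, where $\lambda=(u,v)\in\mathbb R^{p+q}$. The Jacobian of $\nabla_yL$ with respect to $z$ is $\nabla^2_{yz}L$.
- $a_i(z)=\nabla_yc_i(z)$ and $a_i=a_i(\bar z)$. An index set $B$ is *independent* if the family $(a_i)_{i\in B}$ is linearly independent.
- $J(\nu)=E\cup\{i:\nu_i\ne0\}$ for $\nu\in\mathbb R^{p+q}$.
- For index sets $F$ and $K$,
$$N(F,K)=\{\nu\in\mathbb R^{p+q}:\ \nu_i=0\ (i\notin K),\ \ \nu_i\ge0\ (i\in K\setminus F)\}.$$
- $U=\{\lambda\in N(E,I_0):\nabla_yL(\bar z,\lambda)=0\}$ is the set of Lagrange multipliers at $\bar z$.

**Assumptions.** The following assumptions of [6] are in force throughout.

- **(A1)** $f$ and $c$ are $C^3$ near $\bar z$.
- **(A2)** $E$ is independent, and some $w$ satisfies $a_i^Tw=0$ for $i\in E$ and $a_i^Tw<0$ for $i\in I_0\setminus E$.
- **(A3)** For every $\lambda\in U$, the matrix $\nabla^2_{yy}L(\bar z,\lambda)$ is positive definite on $\{w:a_i^Tw=0,\ i\in J(\lambda)\}$.
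- **(A4)** Whenever $E\subseteq B\subseteq I_0$, the rank of $(a_i(z))_{i\in B}$ is constant near $\bar z$.
- **(A5)** Each $P_x$ is a convex program.

**Theorem 2.1** (Kojima [8, Theorem 7.2]; see also [12, Theorem 3.11]). *Under A1–A3, there is a neighborhood of $\bar y$ in which $P_x$ has exactly one local minimizer $y(x)$ for each $x$ near $\bar x$. The function $y(\cdot)$ is continuous. The Mangasarian–Fromovitz condition holds at $y(x)$, so Lagrange multipliers exist there.*

By A5, $y(x)$ is the unique global minimizer. This is our only use of A5.

The next lemma is a standard Carathéodory argument from the theory of constraint qualifications. See Andreani et al. [1], and the cone-continuity property in [2].

**Lemma 2.1.** *Let $E\subseteq F\subseteq K\subseteq I_0$, $z_k\to\bar z$ and $\nu^k\in N(F,K)$. Suppose that $r_k=\sum_i\nu_i^ka_i(z_k)$ converges. Then, along a subsequence,*

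$$r_k=\sum_i\eta_i^ka_i(z_k),\qquad \eta^k\to\eta\in N(F,K),$$

*where all $\eta^k$ vanish outside one independent set $B$ with $E\subseteq B\subseteq K$. If $F$ is independent, one can take $B\supseteq F$.*

*Proof.* Extend $E$ to a maximal independent subset $F_0$ of $F$. By A4, for large $k$ the family $(a_i(z_k))_{i\in F_0}$ is a basis of the span of $(a_i(z_k))_{i\in F}$. So $r_k$ has a coefficient vector $\eta^k\in N(F,K)$ that vanishes on $F\setminus F_0$. Choose one for which $B_k=F_0\cup J(\eta^k)$ has the fewest elements.

The family $(a_i(z_k))_{i\in B_k}$ is linearly independent. Indeed, a nontrivial relation must involve an index in $B_k\setminus F_0$, and $\eta^k$ is positive on that set. Subtracting a suitable multiple of the relation would make one of these entries zero and leave the others nonnegative, contrary to minimality.

Pass to a subsequence with $B_k=B$. By A4, $B$ is independent. Hence the matrices $A_k$ with columns $a_i(z_k)$, $i\in B$, converge to a matrix of full column rank. Therefore $(\eta_i^k)_{i\in B}=(A_k^TA_k)^{-1}A_k^Tr_k$ converges. The limit $\eta$ lies in the closed set $N(F,K)$. ∎

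## 3. Second order expansion of the optimal solution function

Write $y_t=y(\bar x+td_x)$ and $z_t=(\bar x+td_x,y_t)$. The following result is due to Liu [10]. We include a proof by the selection method of [10, 13].

**Lemma 3.1.** *There are vectors $y'$ and $y''$ satisfying (1).*

*Proof.* Consider the independent sets $B\subseteq I_0$ that contain $J(\lambda^B)$ for some $\lambda^B\in U$. By independence, $B$ determines $\lambda^B$. For each such $B$, the $C^2$ system

$$\nabla_yf(\bar x+td_x,y)+\sum_{i\in B}\lambda_ia_i(\bar x+td_x,y)=0,\qquad c_i(\bar x+td_x,y)=0\quad(i\in B) \tag{2}$$

in the unknowns $y$ and $(\lambda_i)_{i\in B}$ is solved by $(\bar y,\lambda^B)$ at $t=0$. A vector $(w,\nu)$ in the kernel of its Jacobian satisfies

$$\nabla^2_{yy}L(\bar z,\lambda^B)w+\sum_{i\in B}\nu_ia_i=0,\qquad a_i^Tw=0\quad(i\in B).$$

Multiplying the first equation by $w^T$ gives $w=0$ by A3, and then $\nu=0$. By the implicit function theorem, (2) has a locally unique solution, of class $C^2$ in $t$. Call its $y$-component $y^B(t)$.

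For every small $t>0$, the point $y_t$ equals some $y^B(t)$. Otherwise this fails along a sequence $t_k\downarrow0$, and we may assume that the active set $K\subseteq I_0$ at $z_{t_k}$ is constant. Apply Lemma 2.1 with $F=E$ to Lagrange multipliers at $z_{t_k}$, so that $r_k=-\nabla_yf(z_{t_k})$. It gives an independent $B\subseteq K$ and solutions $(y_{t_k},\eta^k)$ of (2) that converge to $(\bar y,\eta)$, where $\eta\in U$ and $J(\eta)\subseteq B$. Thus $\eta=\lambda^B$, and local uniqueness gives $y_{t_k}=y^B(t_k)$ along a subsequence, a contradiction.

Choose $\varepsilon>0$ so that the preceding claim holds on $(0,\varepsilon)$, and so that curves $y^B$ with different second order Taylor polynomials at $0$ never agree there. For each of these finitely many polynomials $\pi$, let $T_\pi$ be the set of $t\in(0,\varepsilon)$ such that $y_t=y^B(t)$ for a curve with polynomial $\pi$. The sets $T_\pi$ are disjoint, cover $(0,\varepsilon)$, and are relatively closed by continuity. By connectedness, one of them is the whole interval. Hence $y_t=\pi(t)+o(t^2)$. ∎

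## 4. Properties of Lagrange multipliers

Put $d_z=(d_x,y')$ and

$$\alpha_i=\nabla_xc_i(\bar z)^Td_x+a_i^Ty',\qquad \kappa_i=\tfrac12d_z^T\nabla^2_{zz}c_i(\bar z)d_z,\qquad \beta_i=\kappa_i+a_i^Ty''.$$

By (1), $c_i(z_t)=t\alpha_i+t^2\beta_i+o(t^2)$ for $i\in I_0$. Define

$$I_1=\{i\in I_0:\alpha_i=0\},\qquad I_2=\{i\in I_1:\beta_i=0\}.$$

Since $y_t$ is feasible,

$$E\subseteq I_2,\qquad \alpha_i<0\quad(i\in I_0\setminus I_1),\qquad \beta_i<0\quad(i\in I_1\setminus I_2). \tag{3}$$

In particular, every constraint outside $I_2$ is inactive at $z_t$ for small $t>0$. The next lemma will be used with $j=0,1,2$.

**Lemma 4.1.** *Let $E\subseteq F\subseteq I_2$, and let the vectors $\ell_t\in\mathbb R^{p+q}$ vanish outside $F$. If $\nabla_yL(z_t,\ell_t)=t^jr+o(t^j)$ as $t\downarrow0$, then*

$$r+\sum_i\eta_ia_i=0\quad\text{for some }\eta\in N(F,I_2).$$

*If $F$ is independent, $\eta$ can be chosen with $F\cup J(\eta)$ independent.*

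*Proof.* Let $\lambda_t$ be any Lagrange multiplier at $z_t$. For small $t>0$, complementarity gives $\lambda_t\in N(E,I_2)$. Hence $\nu^t=t^{-j}(\lambda_t-\ell_t)\in N(F,I_2)$. Since $\nabla_yL(z_t,\lambda_t)=0$,

$$\sum_i\nu_i^ta_i(z_t)=-t^{-j}\nabla_yL(z_t,\ell_t)\longrightarrow-r.$$

Apply Lemma 2.1 with $K=I_2$ along any sequence $t_k\downarrow0$, and pass to the limit. ∎

The multiplier sets used in [3, 13] and in [6] are, respectively,

$$S^1=\operatorname*{arg\,max}_{\lambda\in U}\ \sum_i\lambda_i\nabla_xc_i(\bar z)^Td_x,\qquad S^2=\operatorname*{arg\,max}_{\lambda\in S^1}\ \kappa^T\lambda.$$

**Lemma 4.2.** *$S^2=\{\lambda\in U:J(\lambda)\subseteq I_2\}$, and this set is nonempty.*

*Proof.* Lemma 4.1 with $j=0$, $\ell_t=0$ and $F=E$ gives $\lambda^*\in U$ with $J(\lambda^*)\subseteq I_2$. Since $\sum_i\lambda_ia_i$ is constant on $U$, the two objectives above differ there by constants from $\alpha^T\lambda$ and $\beta^T\lambda$.

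By (3), $\alpha^T\lambda\le0$ on $U$, with equality exactly when $J(\lambda)\subseteq I_1$. Equality holds at $\lambda^*$, so $S^1=\{\lambda\in U:J(\lambda)\subseteq I_1\}$. Likewise $\beta^T\lambda\le0$ on $S^1$, with equality exactly when $J(\lambda)\subseteq I_2$. Again equality holds at $\lambda^*$. ∎

## 5. Second order properties of the optimal solution function

For $\lambda\in S^2$, let

$$M_\lambda=\Big\{\mu\in N(J(\lambda),I_1):\ \nabla^2_{yz}L(\bar z,\lambda)d_z+\sum_i\mu_ia_i=0\Big\}.$$

Its elements are the multipliers $\mu=(d_u,d_v)$ of the quadratic program for $y'$, described by (25a)–(25e) in [6]. Our definition restates (25a) and (25e). The other three conditions do not involve $\mu$, and hold by (3) and Lemma 4.2.

For $\mu\in M_\lambda$, put

$$\widehat J=J(\lambda)\cup J(\mu),\qquad H=\nabla^2_{yy}L(\bar z,\lambda),\qquad b=\frac12\,\frac{d^2}{dt^2}\Big|_{t=0}\nabla_yL(\bar z+td_z,\lambda+t\mu).$$

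The quadratic program of [6], with the factor $1/2$ restored, is

$$
(QCP_{\lambda,\mu}):\qquad
\begin{aligned}
\min_w\quad&Q(w)=b^Tw+\tfrac12w^THw\\
\text{s.t.}\quad&\kappa_i+a_i^Tw=0,\quad i\in\widehat J,\\
&\kappa_i+a_i^Tw\le0,\quad i\in I_1\setminus\widehat J.
\end{aligned}
$$

We also use the linear program

$$(LP_\lambda):\qquad \max\ \kappa^T\mu\quad\text{s.t.}\quad\mu\in M_\lambda.$$

The data of these two programs do not involve $y''$.

**Theorem 5.1.** *Suppose A1–A5 hold, and let $\lambda\in S^2$.*

*(i) $LP_\lambda$ has a solution. If $\lambda$ is a vertex of $U$, it has a solution for which $\widehat J$ is independent.*

*(ii) For every solution $\mu$ of $LP_\lambda$, the derivative $y''(\bar x;d_x)$ is the unique solution of $QCP_{\lambda,\mu}$.*

*(iii) For every other $\mu\in M_\lambda$, the program $QCP_{\lambda,\mu}$ is infeasible.*

*Proof.* (i) By Lemma 4.2, $J(\lambda)\subseteq I_2$. Also

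$$\nabla_yL(z_t,\lambda)=t\,\nabla^2_{yz}L(\bar z,\lambda)d_z+o(t).$$

Lemma 4.1 with $j=1$, $\ell_t=\lambda$ and $F=J(\lambda)$ gives $\mu^*\in M_\lambda$ with $J(\mu^*)\subseteq I_2$. Since $\sum_i\mu_ia_i$ is constant on $M_\lambda$, the objective $\kappa^T\mu$ differs there by a constant from

$$\beta^T\mu=\sum_{i\in I_1\setminus I_2}\beta_i\mu_i.$$

In this sum $\beta_i<0$ and $\mu_i\ge0$, and the sum vanishes at $\mu^*$. Thus, for $\mu\in M_\lambda$,

$$\mu\text{ solves }LP_\lambda\iff J(\mu)\subseteq I_2. \tag{4}$$

If $\lambda$ is a vertex, then $J(\lambda)$ is independent: a nontrivial relation $\sum_i\delta_ia_i=0$ supported on $J(\lambda)$ would give $\lambda\pm\varepsilon\delta\in U$ for small $\varepsilon$. Lemma 4.1 then provides $\mu^*$ with $J(\lambda)\cup J(\mu^*)$ independent.

(ii) By (4), $\widehat J\subseteq I_2$, so $y''$ is feasible by (3). Taylor's formula and (1) give

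$$\nabla_yL(z_t,\lambda+t\mu)=t^2(b+Hy'')+o(t^2).$$

Here the constant term vanishes because $\lambda\in U$, and the linear term vanishes because $\mu\in M_\lambda$. Lemma 4.1 with $j=2$, $\ell_t=\lambda+t\mu$ and $F=\widehat J$ gives

$$b+Hy''+\sum_i\eta_ia_i=0,\qquad \eta\in N(\widehat J,I_2).$$

Let $y''+e$ be feasible, with $e\ne0$. Since $\beta_i=0$ on $I_2$, we have $a_i^Te=0$ on $\widehat J$ and $a_i^Te\le0$ on $I_2\setminus\widehat J$. Therefore

$$Q(y''+e)-Q(y'')=-\sum_i\eta_ia_i^Te+\tfrac12e^THe\ \ge\ \tfrac12e^THe>0.$$

The last inequality follows from A3, because $J(\lambda)\subseteq\widehat J$.

(iii) Suppose $w$ is feasible for $QCP_{\lambda,\mu}$, and put $s_i=\kappa_i+a_i^Tw$. The constraints give $s^T\nu\le0=s^T\mu$ for all $\nu\in M_\lambda$. Since $s^T\nu-\kappa^T\nu$ is constant on $M_\lambda$, the vector $\mu$ solves $LP_\lambda$. ∎

The link between feasibility and linear programming in (ii) and (iii) is a second order analogue of Dempe [3, Lemma 2.2].

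**Remark 5.1.** Theorem 5.1 of [6] takes $\lambda\in S^2$ to be a vertex of $U$. It takes $\mu$ from a set $\overline{EM}_{(u,v)}\subseteq M_\lambda$, defined by linear independence of a subfamily of $(a_i)_{i\in\widehat J}$. By (i) and (ii), every such $\lambda$ admits a $\mu\in\overline{EM}_{(u,v)}$ for which the formula holds. By (ii) and (iii), it holds for every $\mu$ whose program is feasible. The only choices left out are thus those for which the program has no solution.

The first example shows that such choices occur. The second shows that the factor $1/2$ is needed. Both satisfy A1–A5, with $n=m=1$, $\bar x=\bar y=0$ and $d_x=1$.

**Example 5.1.** Consider

$$\min_y\ \tfrac12(y-x)^2\quad\text{s.t.}\quad y\le0,\quad y+x^2\le0.$$

For $t\ge0$ we have $y_t=-t^2$, so $y'=0$ and $y''=-1$. Moreover,

$$U=S^2=\{0\},\qquad I_1=\{1,2\},\qquad \kappa=(0,1),\qquad M_0=\{\mu\ge0:\mu_1+\mu_2=1\}.$$

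Both $(1,0)$ and $(0,1)$ give an independent $\widehat J$, so both are allowed in [6]. For $\mu=(1,0)$, the constraints $w=0$ and $1+w\le0$ are inconsistent. Hence Lemma 5.1 and Theorem 5.1 of [6] fail for this choice. The solution of $LP_0$ is $\mu=(0,1)$. Its constraints are $w\le0$ and $1+w=0$, which give $w=y''$.

**Example 5.2.** Consider

$$\min_y\ \tfrac12(y-x^2)^2\quad\text{s.t.}\quad y\le1.$$

For small $t$ the constraint is inactive and $y_t=t^2$, so $y''=1$. Here $b=-1$ and $H=1$, and $Q(w)=-w+\frac12w^2$ is minimized at $1$. The objective printed in [6] is $b^Tw+w^THw=-w+w^2$, which is minimized at $1/2$.

## 6. Conclusion

Under A1–A5, the quadratic program for $y''$ follows from the expansion (1) and three applications of Lemma 4.1. Order zero identifies $S^2$, order one identifies the valid multipliers of the first order problem, and order two gives optimality of $y''$. Once $y'$ is known, one may take any $\lambda\in S^2$ and any solution $\mu$ of $LP_\lambda$, and obtain $y''$ by solving $QCP_{\lambda,\mu}$.
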